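# Test Error of Minimum-Norm Linear Denoisers for Arbitrary Data, with Relative Error $O(1/|d-N|)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Kausik, Srivastava and Sonthalia computed the test error of the minimum-norm linear map trained on $N$ noisy inputs in $\mathbb R^d$. They require well-conditioned data of fixed rank and limited norm, test data in the training subspace, and $d/N\to c\neq1$. For Gaussian training noise we remove all of these conditions. The test error equals that of ridge regression on the clean data plus an explicit variance. The relative error of this formula is $O(1/|d-N|)$ for denoising and $O(|d-N|^{-1/2})$ for arbitrary targets. The constants are absolute and both rates are attained. An asymptotic version covers rotationally bi-invariant noise. As consequences, we determine a constant that the earlier work left open, and we find a signal strength at which the double descent peak changes order and above which it stops growing.

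## 1 Introduction

A supervised denoiser is often trained on one dataset and used on another. This calls for error formulas that depend on the actual data matrices and need no sampling model. Given clean data $X\in\mathbb R^{d\times N}$, targets $Y$ and noise $A$, the minimum-norm least squares fit is $W_{opt}=Y(X+A)^\dagger$.

Theorem 1 of Kausik, Srivastava and Sonthalia [1] gives such a formula when $X$ has fixed rank. Real data is only approximately of low rank, so it falls outside that theorem. Also, for $d>N$ and $\|X\|_F^2=\Theta(N)$, the remainder in [1] is as large as the main term. We therefore ask:

> **Q.1.** Is there one formula for the test error that holds (a) for all training and test data, (b) with small relative error, also near $d=N$, and (c) beyond Gaussian noise?
>
> **Q.2.** What does it say about double descent and overfitting?

**Contributions.**

- **Q.1 (a, b) (Arbitrary Data, Sharp Relative Error).** Theorem 1 assumes nothing about the data. It only needs $|d-N|$ to exceed an absolute constant.
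- **Q.1 (c) (Bi-Invariant Noise).** Theorem 2 treats the noise class of [1], with an added moment condition on the extreme singular values. We show that some added condition is necessary.
- **Q.2 (Peaks and Overfitting).** We find three different behaviours near $d=N$, and we complete Corollary 2 of [1].

**Paper Structure.** Section 2 gives the setup, Section 3 the results and Section 4 their consequences. The main proofs are in Appendix A.

**Denoising.** Bishop [2] related input noise to Tikhonov regularization. Sonthalia and Nadakuditi [3] treated data of rank one, and [1] treated fixed rank. Ham, Fleissner and Ghoshdastidar [4] added bottlenecks and skip connections, still for low-rank, well-conditioned data and with an additive $o(1/d)$ remainder. Li and Sonthalia [5] allow general targets with a single spike. Ghane, Akhtiamov and Hassibi [6] obtain limits for full-rank data when the samples are i.i.d. Gaussian and $N>d$. They allow anisotropic noise, which we do not.

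**Theoretical Work in Non-Classical Regimes.** Our equation for the ridge parameter is the Dozier–Silverstein equation [7] at spectral parameter zero. Hachem, Loubaton, Najim and Vallet [8] approximate bilinear forms of the corresponding resolvent for signals of bounded norm. Bürgisser and Cucker [9] bound $\|(X+A)^\dagger\|$ uniformly in $X$. Our problem needs the mean and covariance of $(X+A)^\dagger$ to relative accuracy, uniformly in $X$. Relative-error risk formulas were developed for i.i.d. designs by Cheng and Montanari [10]. Our tools are standard: integration by parts and Poincaré inequalities [11, 12], and a net argument [13]. The main new step is the moment recursion (4), which remains effective for nearly square matrices.

**Limitations.** The noise is isotropic and the model is linear. A window of constant width around $d=N$ is excluded, and we do not compute that constant. For non-Gaussian noise we obtain no rate.

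## 2 Problem Setup and Notation

The matrices $X,Y,X_{tst},Y_{tst}$ are deterministic, and there are $N_{tst}$ test points. The test noise $A_{tst}$ is independent of $A$ and has centered, uncorrelated entries of variance $\tau_{tst}=\eta_{tst}^2/d\ge0$. The test error is
$$\mathcal R(W)=\frac{\mathbb E\|Y_{tst}-W(X_{tst}+A_{tst})\|_F^2}{N_{tst}}=\frac{\mathbb E\|Y_{tst}-WX_{tst}\|_F^2}{N_{tst}}+\tau_{tst}\mathbb E\|W\|_F^2 .$$
Put $p=\min(d,N)$, $n=\max(d,N)$, $m=n-p$ and $\tau=\eta_{trn}^2/d>0$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm.

**Assumptions about the data.** Theorem 1 has none. Let $\sigma_1\ge\dots\ge\sigma_p\geq0$ be the singular values of $X$. Set $\sigma_j=0$ for $p<j\le n$, and $s_j=\sigma_j^2$.

**Assumptions about the training noise.** We use one of the following.

**Assumption G.** The entries of $A$ are i.i.d. $\mathcal N(0,\tau)$.

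**Assumption B.** We have $d/N\to c\in(0,\infty)\setminus\{1\}$, and the law of $A$ is invariant under left and right orthogonal multiplication. Let $a_1\ge\dots\ge a_p$ be the singular values of $A/\sqrt{\tau n}$. The empirical law of the $a_i^2$ converges weakly in probability to the Marchenko–Pastur law of shape $\min(c,1/c)$, and $\limsup\mathbb E(a_1+1/a_p)^k<\infty$ for every $k$.

**Terminology.** The *effective ridge* $\kappa\in[\tau m,\tau n]$ is the unique positive solution of
$$\sum_{j=1}^n\frac{\tau}{s_j+\kappa}=1. \tag{1}$$
Define
$$b=\frac{\kappa}{\tau m},\qquad q=\sum_{i=1}^p\frac{\kappa^2}{(s_i+\kappa)^2},\qquad \rho=\frac m{m+q},\qquad S=\frac{X_{tst}X_{tst}^T}{N_{tst}}+\tau_{tst}I,$$
$$R_d=(XX^T+\kappa I)^{-1},\qquad R_N=(X^TX+\kappa I)^{-1},\qquad W_\kappa=YX^TR_d .$$
Thus $W_\kappa$ is ridge regression on the clean data. The targets are *linear* if $Y=\beta^TX$ and $Y_{tst}=\beta^TX_{tst}$. In that case we set
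$$\mathcal B=\|\beta\|^2\,\|\kappa R_dX_{tst}\|_F^2/N_{tst}.$$

### 2.1 Models Captured

Denoising is the case $\beta=I$. Arbitrary targets cover transfer learning, Gaussian mixtures with any means and labels, and, by conditioning, independent label noise. Taking $Y$ to be a truncated SVD of $X$ gives the bottleneck autoencoder of [4] without skip connection.

## 3 Theoretical Results

Let $\bar{\mathcal R}=\mathcal R(W_\kappa)+\mathcal V$, where
$$\mathcal V=\frac\kappa m\Big[\operatorname{Tr}(SR_d)\operatorname{Tr}(YR_NY^T)-\rho\kappa\big(\|W_\kappa R_dS^{1/2}\|_F^2+\Xi\big)\Big],$$
$$\Xi=\begin{cases}\|X^TR_dS^{1/2}\|_F^2\,\|YR_N\|_F^2,&d<N\ \text{(under-parameterized)},\\[2pt] \|R_dS^{1/2}\|_F^2\,\|W_\kappa\|_F^2,&d>N\ \text{(over-parameterized)}.\end{cases}$$

**Theorem 1 (Test Error for Arbitrary Data).** There are absolute constants $C,m_0$ such that the following hold under Assumption G whenever $m=|d-N|\ge m_0$.

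(a) For all $X,Y,X_{tst},Y_{tst}$,
$$|\mathcal R(W_{opt})-\bar{\mathcal R}|\le\frac C{\sqrt m}\,\bar{\mathcal R}.$$

(b) For linear targets, $|\mathcal R(W_{opt})-\bar{\mathcal R}|\le C(\bar{\mathcal R}+\mathcal B)/m$. For denoising we have $\mathcal B\le\bar{\mathcal R}$, so
$$|\mathcal R(W_{opt})-\bar{\mathcal R}|\le\frac{2C}m\,\bar{\mathcal R}.$$

(c) With relative error at most $C/m$, the norm $\mathbb E\|W_{opt}\|_F^2$ equals $b\operatorname{Tr}(YR_NY^T)$ if $d>N$, and $b\operatorname{Tr}(YR_N(I-\rho\kappa R_N)Y^T)$ if $d<N$.

*Proof Sketch.* We find the mean and covariance of $(X+A)^\dagger$. Rotating a signal column against a pure-noise column gives a recursion for the moments of one diagonal entry of the kernel projection. This bounds the norm and the entries of the pseudoinverse with absolute constants. A second identity shows that $\tau\|(X+A)^\dagger\|_F^2$ is within $O(b/m)$ of $b-1$. Integration by parts then gives the covariance up to one scalar, and a trace identity shows that this scalar is $\rho$.

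**Comments on Expression.** Neither rate can be improved for this formula. Take $\tau=1$.

For (b), let $\beta=I$, $X_{tst}=0$, $\tau_{tst}>0$, $d>N$ and $X\to0$. Since $\mathbb E(A^TA)^{-1}=I/(m-1)$, the ratio $\mathcal R(W_{opt})/\bar{\mathcal R}$ tends to $m/(m-1)$.

For (a), let $d=1$, $Y=X$ and $s_1=N$. Then $W_\kappa=\frac12+\frac1{8N}+O(N^{-2})$. Identity (I1) below gives
$$\mathbb EW_{opt}=1-(N-2)\mathbb E|X+A|^{-2}=\tfrac12+\tfrac1{4N}+O(N^{-2}).$$
Choose $X_{tst}=1$, $Y_{tst}=W_\kappa+N^{-1/2}$ and $\tau_{tst}=0$. Then $\bar{\mathcal R}\sim\frac9{8N}$, while Proposition 1(iii) gives $\bar{\mathcal R}-\mathcal R(W_{opt})\sim\frac14N^{-3/2}$.

**Low-Rank Data.** In the setting of [1] we obtain the following.

**Corollary 1 (Fixed Rank).** Assume G. Let $X=U\Sigma_{trn}V_{trn}^T$ have fixed rank $r$, let $X_{tst}$ lie in its column span, and let the targets be linear, with $\beta_U=U^T\beta$. Suppose that $c=d/N$ stays in a compact subset of $(0,\infty)\setminus\{1\}$, that $\eta_{trn},\eta_{tst}=\Theta(1)$, and that $\|\beta\|$ and $\|X_{tst}\|_F^2/N_{tst}$ are bounded. With $\kappa_0=\eta_{trn}^2\max(1,1/c)$,
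$$\mathcal R(W_{opt})=\frac{\kappa_0^2\|\beta_U^T(\Sigma_{trn}^2+\kappa_0I)^{-1}U^TX_{tst}\|_F^2}{N_{tst}}+\frac{\eta_{tst}^2}d\operatorname{Tr}\big(\beta_U\beta_U^Tg(\Sigma_{trn}^2)\big)+O\Big(\frac1{N^2}+\frac1{N(1+\sigma_r^2)}\Big),$$
where
$$g(s)=\frac{c^2}{1-c}\,\frac{s(s+\eta_{trn}^2)}{(cs+\eta_{trn}^2)^2}\quad(c<1),\qquad g(s)=\frac c{c-1}\,\frac s{s+\eta_{trn}^2}\quad(c>1).$$

*Proof.* Up to factors $1+O(1/N)$, we have $\kappa=\kappa_0$, $b=n/m$ and $\rho=m/n$. Part (c) gives the second term. Part (b) with $\tau_{tst}=0$ gives the first, because $\mathcal V$ and $\mathcal B/m$ are then $O(1/(N(1+\sigma_r^2)))$. ∎

The remainder $O(\|\Sigma_{trn}\|^2/N^2)$ of [1] is gone, and so are the growth and conditioning assumptions. For $c<1$, the formula in [1] has $s+\eta_{trn}^{-2}$ in place of $s+\eta_{trn}^2$. The difference is negligible under their assumption $\sigma_r\to\infty$, but it matters for bounded $\sigma_r$.

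**Bi-Invariant Noise.**

**Theorem 2.** Assume B, linear targets, and $q\ge\epsilon N$ for a fixed $\epsilon>0$. Then, uniformly in the data,
$$|\mathcal R(W_{opt})-\bar{\mathcal R}|=o(1)\,(\bar{\mathcal R}+\mathcal B).$$

The condition on $q$ holds if $\operatorname{rank}(X)/p$ stays away from $1$. By Jensen's inequality it also holds if $\|X\|_F^2=O(\tau dN)$. So either the rank assumption or the growth assumption of [1] suffices alone. In the setting of Corollary 1 the remainder is $o(N^{-1}+\sigma_r^{-4})$.

Weak convergence of the noise spectrum is not enough, here or in [1]. Let $c>1$, $\beta=I$, $X=N^{1/8}uv^T$ with unit vectors $u,v$, and $X_{tst}=u$. Replace the smallest singular value of a Gaussian noise matrix $A'$ by $\varepsilon$. At $\varepsilon=0$ the noise has a kernel vector, and interpolation forces $W_{opt}u=u$. For every $\varepsilon$, minimality gives $\|W_{opt}\|_F\le1/\operatorname{dist}(u,\operatorname{range}A')$. By dominated convergence, $\mathcal R(W_{opt})=O(1/N)$ for small enough $\varepsilon=\varepsilon_N>0$. The formula predicts order $N^{-1/2}$.

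## 4 Insights for Noisy-Input Problems

**Double Descent for Full-Rank Data.** Assume G, let $\beta=I$, and let $s_i=\gamma\tau p$ for all $i\le p$, with $\gamma>0$ fixed. Put $\mu=m/p$. Then $k=\kappa/(\tau p)$ solves $1/(\gamma+k)+\mu/k=1$. We have $b=k/\mu$ and $\rho\kappa/(s_i+\kappa)\le\sqrt\mu/2$. As $m\to\infty$ with $\mu\to0$, on either side of $d=N$, Theorem 1(c) gives
$$\frac{\mathbb E\|W_{opt}\|_F^2}p\sim\begin{cases}\gamma(1-\gamma)\,p/m,&\gamma<1,\\ \sqrt{p/m},&\gamma=1,\\ \gamma/(\gamma-1),&\gamma>1.\end{cases}$$
So the amplification of test noise has the usual pole for weak data, a square-root singularity at $\gamma=1$, and a finite limit for strong data.

**Overfitting Paradigms.** Let $W^*=YX^T(XX^T+\tau NI)^{-1}$, which minimizes the expected training loss. For $c>1$ and $\|X\|_F^2=\Theta(N)$, Corollary 2 of [1] gives the limit of $\mathcal R(W_{opt})/\mathcal R(W^*)-1$ as $1/(c-1)$ plus an undetermined constant. Its authors suspected that this constant came from their proof.

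The constant is zero. In the setting of Corollary 1, suppose $\sigma_r^4/N\to\infty$ and $\|\beta_U\|_F=\Theta(1)$. Direct substitution gives $\mathcal R(W^*)\sim\tau_{tst}\|\beta_U\|_F^2$. Under either noise assumption, our results give $\mathcal R(W_{opt})\sim\frac c{c-1}\tau_{tst}\|\beta_U\|_F^2$.

## 5 Conclusion and Future Work

One scalar equation determines the test error of minimum-norm regression with Gaussian input noise, for every dataset and to within a constant distance of the interpolation threshold. It remains to treat anisotropic noise and noise with independent non-Gaussian entries.

## References

[1] C. Kausik, K. Srivastava, R. Sonthalia. Double descent and overfitting under noisy inputs and distribution shift for linear denoisers. arXiv:2305.17297.

[2] C. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 1995.

[3] R. Sonthalia, R. R. Nadakuditi. Training data size induced double descent for denoising feedforward neural networks and the role of training noise. *TMLR*, 2023.

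[4] J. Ham, M. Fleissner, D. Ghoshdastidar. Impact of bottleneck layers and skip connections on the generalization of linear denoising autoencoders. arXiv:2505.24668.

[5] J. Li, R. Sonthalia. Risk phase transitions in spiked regression. arXiv:2510.01414.

[6] R. Ghane, D. Akhtiamov, B. Hassibi. Precise performance of linear denoisers in the proportional regime. arXiv:2603.18483.

[7] R. B. Dozier, J. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.*, 2007.

[8] W. Hachem, P. Loubaton, J. Najim, P. Vallet. On bilinear forms based on the resolvent of large random matrices. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[9] P. Bürgisser, F. Cucker. Smoothed analysis of Moore–Penrose inversion. arXiv:1002.4690.

[10] C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.

[11] L. Pastur, M. Shcherbina. *Eigenvalue Distribution of Large Random Matrices*. AMS, 2011.

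[12] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

[13] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.*, 2005.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

## Appendix A. Proofs

### A.1 Proof of Theorem 1, Test Error

Rescale $X,Y,A$ together so that $\tau=1$. Transpose if $d>N$, and pass to the singular bases of $X$. Then $X+A$ becomes the $p\times n$ matrix $M=\Sigma+\Gamma$, where $\Sigma$ is diagonal with entries $\sigma_i$ and $\Gamma$ is standard Gaussian. Define
$$G=(MM^T)^{-1},\quad F=GM,\quad Q=I-M^TF,\quad K=F^TF,\quad L=GF,$$
$$B=1+\operatorname{Tr}G,\qquad T=\operatorname{Tr}G^2 .$$
Then $F^T=M^\dagger$, $FF^T=G$ and $FQ=0$, and $Q$ is a projection of rank $m$.

Put $r_j=1/(s_j+\kappa)$, $R=\operatorname{diag}(r_i)_{i\le p}$ and $\tilde R=\operatorname{diag}(r_j)_{j\le n}$. Note that $\kappa=mb$ and $\operatorname{Tr}R=1-1/b$.

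Changing the signs of row $j$ (if present) and column $j$ preserves the law of $M$. Hence $G,F,Q,K,L$ have diagonal means.

**Proposition 1.** For $m\ge m_0$, with absolute implied constants:

(i) $\mathbb EF_{ii}=\sigma_ir_i+O(b\sigma_ir_i^2)$.

(ii) $\mathbb EG_{ii}=br_i(1+O(1/m))$ and $\mathbb EK_{jj}=br_j(1-\rho\kappa r_j)(1+O(1/m))$.

(iii) For $x\in\mathbb R^p$ and $y\in\mathbb R^n$, let $f=x^T(F-R\Sigma)y$ and
$$V=b\Big[(x^TRx)(y^T\tilde Ry)-\rho\kappa\big(|\Sigma^TRx|^2|\tilde Ry|^2+(x^TR^2\Sigma y)^2\big)\Big].$$
Then $\operatorname{Var}f=V(1+O(1/m))$ and $(\mathbb Ef)^2=O(V/m)$.

*Proof of Theorem 1 from Proposition 1.* Write $W=W_{opt}$. Then
$$\mathcal R(W)=\mathcal R(\mathbb EW)+\mathbb E\|(W-\mathbb EW)S^{1/2}\|_F^2.$$
For any $W_1,W_2$ independent of the test noise, the triangle inequality gives
$$\big|\sqrt{\mathcal R(W_1)}-\sqrt{\mathcal R(W_2)}\big|^2\le\mathbb E\|(W_1-W_2)S^{1/2}\|_F^2. \tag{2}$$

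If $d<N$, sum (iii) over the columns $x$ of $S^{1/2}$ and the rows $y$ of $Y$. If $d>N$, exchange these roles. The variance term is $\mathcal V(1+O(1/m))$, and $\|(\mathbb EW-W_\kappa)S^{1/2}\|_F^2=O(\mathcal V/m)$. With (2), this proves (a).

For linear targets, $\mathbb EW-W_\kappa=\beta^T\Delta$, where $\Delta$ is diagonal in the left singular basis of $X$. By (i), $|\Delta_{ii}|\le C(\kappa r_i)(s_ir_i)/m$. Hence
$$\|\beta^T\Delta S^{1/2}\|_F^2\le C(\mathcal B+\tau_{tst}\|W_\kappa\|_F^2)/m^2,$$
which gives (b). Part (c) follows from (ii). ∎

The rest of A.1 proves Proposition 1.

#### A.1.1 Exact identities

We have
$$dG=-G\,dM\,F^T-F\,dM^TG,\qquad dF=G\,dM\,Q-F\,dM^TF,\qquad dQ=-Q\,dM^TF-F^TdM\,Q. \tag{3}$$
Write $\partial_{i\mu}=\partial/\partial M_{i\mu}$ and $\nabla\phi=(\partial_{i\mu}\phi)$.

**Lemma 1.** Let $J_0=I$, $J_1=BG$ and $J_2=BG^2+TG$. For the scalar test functions $\phi$ used below,
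$$\begin{aligned}
\mathbb E[\phi\,G^kF\Sigma^T]&=\mathbb E[\phi(J_k-(m-1-k)G^{k+1})-G^kF\nabla\phi^T],\quad k=0,1,2,&&\text{(I1)}\\
\mathbb E[\phi\,\Sigma Q]&=\mathbb E[m\phi F-\nabla\phi\,Q],&&\text{(I2)}\\
\mathbb E[\phi\,\Sigma K]&=\mathbb E[\phi(BF-(m-1)L)-\nabla\phi\,K],&&\text{(I3)}\\
\mathbb E[\phi\,G\Sigma]&=\mathbb E[\phi(BF+L)-G\nabla\phi],&&\text{(I4)}\\
\mathbb E[\phi\,\Sigma^TF]&=\mathbb E[\phi(I-BQ+K)-\nabla\phi^TF],&&\text{(I5)}\\
\mathbb E[\phi\,\Sigma^TL]&=\mathbb E[\phi(BK-TQ+2K^2)-\nabla\phi^TL].&&\text{(I6)}
\end{aligned}$$
For $i\le p<\mu$, let $\Omega=e_ie_\mu^T-e_\mu e_i^T$, and let $\mathcal D$ be the derivative along $dM=M\Omega$. Then $\mathcal DF=F\Omega$, $\mathcal DQ=Q\Omega-\Omega Q$, $\mathcal DK=K\Omega-\Omega K$, and
$$\mathbb E[\mathcal D\phi]=\sigma_i\mathbb E[M_{i\mu}\phi].\tag{I7}$$

*Proof.* Substitute $\Sigma=M-\Gamma$ and use $\mathbb E[\Gamma_{i\mu}h]=\mathbb E\,\partial_{i\mu}h$. By (3), the required sums are
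$$\sum_\mu\partial_{j\mu}(G^kF)_{i\mu}=\Big[(m-1-k)G^{k+1}-\sum_{l=1}^k\operatorname{Tr}(G^{k+1-l})G^l\Big]_{ij},$$
$$\sum_\mu\partial_{i\mu}Q_{\mu\nu}=-mF_{i\nu},\qquad\sum_\mu\partial_{i\mu}K_{\mu\nu}=[(m-1)L-(B-1)F]_{i\nu},$$
$$\sum_j\partial_{j\mu}G_{ij}=-[L+(B-1)F]_{i\mu},\qquad\sum_i\partial_{i\mu}F_{i\nu}=[(B-1)Q-K]_{\mu\nu},$$
$$\sum_i\partial_{i\mu}L_{i\nu}=[TQ-(B-1)K-2K^2]_{\mu\nu}.$$
For (I7), the field $M\Omega$ has zero divergence, and the derivative of the log-density along it is $-\sigma_iM_{i\mu}$.

To justify the integrations, let $G'$ be the inverse Gram matrix of $M$ without its last column, so that $G\preceq G'$. Each $1/G'_{ii}$ stochastically dominates $\chi^2_m$. Thus $\|G'\|$ has all moments of order below $m/2$. For large $m$, every integrand we use is bounded by a polynomial in $\|M\|$ times $(1+\|G'\|)^{m/4}$. It is also smooth outside an algebraic set of codimension at least two, which almost every coordinate line avoids. ∎

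#### A.1.2 Moment bounds

Write $\xi\prec\lambda$ if for every $k$ there are $C_k,m_k$ such that $\|\xi\|_{L^k}\le C_k\lambda$ whenever $m\ge m_k$. These constants may not depend on $p,n,\Sigma$ or on any deterministic vectors. The relation respects sums and products of boundedly many factors. Only finitely many $k$ are needed in the end, so $m_0$ is absolute.

**Lemma 2.** We have $Q_{nn}\prec1/b$, $\;1/Q_{nn}\prec b$, $\;B\prec b$ and $\|G\|\prec b/m$.

*Proof.* Let $\zeta$ be the last column of $M$, and put $Z=1/Q_{nn}$. The Sherman–Morrison formula gives $Z=1+\zeta^TG'\zeta$ and $Fe_n=G'\zeta/Z$. For integers $k$ define
$$z_k=\mathbb EZ^k,\quad I_i(k)=\mathbb E[M_{in}F_{in}Z^k],\quad g_i(k)=\mathbb E[G_{ii}Z^{k-1}],\quad f_i(k)=\mathbb E[F_{in}^2Z^k].$$
We work with $|k|\le m/20$. From $M^TF=I-Q$ we get $\sum_iI_i(k)=z_k-z_{k-1}$. The matrix $\mathbb E[Z^{k-1}\zeta\zeta^T\mid G']$ is positive and commutes with $G'$, so $I_i(k)\ge0$.

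*The recursion.* Since $\nabla Z=2Z^2Fe_ne_n^TQ$, integration by parts gives $I_i(k)=g_i(k)+(2k-1)f_i(k)$. Identities (I7), (I1) and (I2) give, respectively,
$$\begin{aligned}\sigma_iI_i(k)&=\mathbb E[F_{ii}Z^k-2kF_{in}Q_{in}Z^{k+1}],\\ \sigma_i\mathbb E[F_{ii}Z^k]&=z_k-(m-1)g_i(k+1),\\ \sigma_i\mathbb E[F_{in}Q_{in}Z^{k+1}]&=(m-2k-2)f_i(k+1)-g_i(k+1).\end{aligned}$$
Combining these,
$$s_iI_i(k)+(m-1-2k)I_i(k+1)=z_k+(m-1)f_i(k+1). \tag{4}$$
For $k\ge1$ we have $f_i(k+1)\le I_i(k+1)/3$. Therefore
$$z_k\le s_iI_i(k)+2mI_i(k+1)\quad(\text{all }k),\qquad s_iI_i(k)+\tfrac m2I_i(k+1)\le z_k\quad(k\ge1). \tag{5}$$

*Solving it.* Put $h_k=\kappa\sum_ir_iI_i(k)$ and $w_k=z_{k-1}+h_k$. Then $\sum_ir_is_iI_i(k)=z_k-w_k$. Multiply (5) by $r_i$ and sum, using $\operatorname{Tr}R=1-1/b$. This gives
$$w_k\le2w_{k+1}/b\quad(\text{all }k),\qquad w_{k+1}\le2bw_k\quad(k\ge1).$$
Next multiply the first inequality of (5) by $\kappa r_i^2$ and sum. With $\gamma=q/\kappa$, this gives $\gamma z_k\le h_k+2h_{k+1}/b$. Hence
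$$z_{k-1}+\gamma z_k\le w_k+2w_{k+1}/b\le4\cdot2^{|k|}b^{k-1}w_1. \tag{6}$$
We have $s_iI_i(1)\le z_1$ and $I_i(1)=\mathbb EG'_{ii}\le2/m$. So $w_1\le1+\gamma(z_1+2b)$.

If $z_1\ge b$, then (6) with $k=2$ and $z_2\ge z_1^2$ gives $z_1(1+\gamma z_1)\le48b(1+\gamma z_1)$. So in all cases $z_1\le48b$ and $w_1\le50(1+\gamma b)$. On the left of (6), keep the first term if $\gamma b\le1$ and the second otherwise. We obtain
$$z_k\le C\,2^{|k|}b^k\qquad(|k|\le m/20-1).$$

This proves the first two claims. The third follows from $B\le\mathbb E[Z\mid G']$. For the fourth, $Z\ge\|G'\|g^2$ with $g$ standard normal and independent of $G'$. Thus $k!\,\mathbb E\|G'\|^k\le z_k$, and we take $k=\lfloor m/20\rfloor-1$. ∎

**Lemma 3.** For $i\le p$ and $j\le n$,
$$G_{ii}\prec br_i,\qquad1/G_{ii}\prec1/(br_i),\qquad Q_{jj}\prec mr_j,\qquad F_{ij}^2\prec r_j,\qquad K_{jj}\prec br_j.$$

*Proof.* Delete row $i$, call it $z^T$, and let $P$ project onto the kernel of the remaining matrix. That matrix has gap $m+1$, and its equation (1) has $s_i$ replaced by $0$. Since $\sum_j1/(s_j+2\kappa)\le1-m/(2\kappa)$, its effective ridge lies in $[\kappa,2\kappa]$. Its column $i$ is pure noise. Lemma 2 therefore gives $\pi:=P_{ii}\prec1/b$ and $1/\pi\prec b$. If $p=1$, then $P=I$ and $b\le2$, so all bounds on $P$ are trivial.

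We have $F^Te_i=Pz/|Pz|^2$ and $Q=P-Pzz^TP/|Pz|^2$. Consequently
$$1/G_{ii}=(\sigma_i\sqrt\pi+g)^2+\chi,\qquad Q_{ii}=\pi\chi G_{ii},\qquad F_{ij}^2\le P_{jj}G_{ii},$$
where $g\sim\mathcal N(0,1)$ and $\chi\sim\chi^2_m$. It follows that $1/G_{ii}\prec s_i/b+m=1/(br_i)$. Also
$$(s_i\pi+m)G_{ii}\le2+(2g^2+m)/\chi\prec1,$$
so $G_{ii}\prec br_i$.

This gives $Q_{ii}\prec mr_i$, and Lemma 2 covers $Q_{jj}$ for $j>p$. Applying that bound to the row-deleted matrix gives $P_{jj}\prec mr_j$ for $j\ne i$. Together with $\pi\prec1/b$, we get $F_{ij}^2\prec r_j$ for all $j$.

Finally, let $G^{(j)}$ be the inverse Gram matrix without column $j$. Sherman–Morrison gives $K_{jj}\le\|G^{(j)}\|Q_{jj}$. Deleting a column removes a term from (1), so it lowers the effective ridge. Lemma 2 then gives $\|G^{(j)}\|\prec b/m$. ∎

**Lemma 4.** We have $B-b\prec b/m$.

*Proof.* Let $\phi=\phi(B)$, so that $\nabla\phi=-2\phi'L$. Multiply entry $(i,i)$ of (I4) by $\sigma_i$. Apply (I1) to the three resulting terms, with $k=0,1,2$ and test functions $B\phi,\phi,2\phi'$. This gives
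$$\mathbb E[\phi((s_i+mB)G_{ii}-B)]=\mathbb E\big[\phi(2BG-(m-4)G^2)+\phi'(4BG^2+2TG-2(m-4)G^3)+4\phi''G^4\big]_{ii}.$$
Put $\varepsilon=\|G\|+B/m$, so that $\varepsilon\prec b/m$ and $T\le m\varepsilon^2$. Put $\Lambda=1/b+m\sum_ir_iG_{ii}$. Then
$$\sum_ir_i((s_i+mB)G_{ii}-B)=(B-b)\Lambda.$$
Summing with weights $r_i$ therefore yields
$$\mathbb E[\Lambda(B-b)\phi]\le C\,\mathbb E[\Lambda(\varepsilon|\phi|+\varepsilon^2|\phi'|+\varepsilon^3|\phi''|)].$$
Take $\phi=(B-b)^{2k-1}$ with $k\ge2$. Young's inequality gives $\mathbb E[\Lambda(B-b)^{2k}]\le C_k\mathbb E[\Lambda\varepsilon^{2k}]$.

Let $\bar\Lambda=1/b+q/\kappa$. Then $\Lambda/\bar\Lambda$ is a deterministic convex combination of $1$ and the $G_{ii}/(br_i)$. By Lemma 3 and Jensen's inequality, both $\Lambda/\bar\Lambda$ and its reciprocal are $\prec1$. Hence
$$(\mathbb E|B-b|^k)^2\le\mathbb E[\Lambda(B-b)^{2k}]\;\mathbb E\Lambda^{-1}\le C_k(b/m)^{2k}.\qquad∎$$

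#### A.1.3 Replacing random factors by deterministic ones

Put $t=\sqrt{b/m}$, so that $\sqrt\kappa=mt$. Define weights
$$[x]=|x|/\sqrt\kappa\quad(x\in\mathbb R^p),\qquad[y]=(y^T\tilde Ry)^{1/2}\quad(y\in\mathbb R^n).$$

- A *word* is a nonempty product of boundedly many factors $Q$, $F/t$, $F^T/t$. For example, $G/t^2$, $K/t^2$ and $L/t^3$ are words.
- A *form* is $w^T\mathsf Ww'$, with $\mathsf W$ a word and $w,w'$ deterministic. Its *size* is $m[w][w']$.
- A *monomial* is a constant times a product of boundedly many forms and factors $B-b$ and $T$. We give $B-b$ size $t^2$, give $T$ size $mt^4$, and give a constant its absolute value. Sizes multiply.

**Lemma 5.** A monomial $\phi$ of size $\lambda$ satisfies $\phi\prec\lambda$. For a word $\mathsf W$ and deterministic $h,y$ of matching dimensions, both $h^T\nabla\phi\,\mathsf Wy$ and $h^T\nabla\phi^T\mathsf Wy$ are $\prec\lambda tm[h][y]$.

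*Proof.* We use the Khintchine–Bonami inequality [14, Chapter 9]: a polynomial of degree at most two in independent uniform signs has $L^k$ norm at most $C_k$ times its $L^2$ norm. By Minkowski's inequality, this extends to Euclidean coefficients.

Apply it conditionally on $M$, after randomizing $M$ by its sign symmetry. Lemma 3 then gives
$$|F^Tx|/t\prec\sqrt m\,[x],\qquad|Fy|/t\prec\sqrt m\,[y],\qquad|Qy|\prec\sqrt m\,[y],$$
$$x^TFy\prec\sum_i|x_iy_i|\sqrt{r_i}+\Big(\sum_{i\ne j}x_i^2y_j^2r_j\Big)^{1/2}\le2tm[x][y].$$
The last line bounds the forms of $F/t$ and $F^T/t$. Since $Q=Q^2$, every other word has at least two factors. Its forms are bounded by Cauchy–Schwarz and $\|F\|/t\prec1$. Lemma 4 and $T\le B\|G\|$ now give $\phi\prec\lambda$.

By (3), the gradient of a form in $w,w'$ is $t$ times a bounded signed sum of matrices $(\mathsf W_1w)(\mathsf W_2w')^T$ or their transposes. Also $\nabla B=-2L$ and $\nabla T=-4GL$. The second claim follows from the first and the product rule. ∎

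**Lemma 6.** Let $\phi$ be a monomial of size $\lambda$, let $x\in\mathbb R^p$ and let $w,y\in\mathbb R^n$. Put $\alpha=|Rx|$ and $\omega=x^TR^2\Sigma y$. Then
$$\mathbb E[\phi\,x^T(F-R\Sigma)y]=O(\lambda b\alpha[y]),\tag{7}$$
$$\mathbb E[\phi\,w^T(Q-m\tilde R)y]=O(\lambda[w][y]),\tag{8}$$
$$\mathbb E[\phi\,x^TLy]=\omega\,\mathbb E[\phi(b^2-mT)]+O(\lambda b^2\alpha[y]/m).\tag{9}$$

*Proof.* Let $H=(b-B)Q+K$. For deterministic $u,v$, identities (I2) and (I5) give
$$\mathbb E\big[\phi\big(u^T(mF-\Sigma Q)y+v^T(\Sigma^TF+bQ-I)y\big)\big]=\mathbb E[u^T\nabla\phi\,Qy-v^T\nabla\phi^TFy+\phi\,v^THy].\tag{10}$$
By Lemma 5, the right side is $O(\lambda b([u]/t+[v])[y])$.

For (7), take $u=bRx$ and $v=\Sigma^TRx$. The left side of (10) becomes that of (7), and $[u]=t\alpha$, $[v]\le\alpha$.

For (8), take $u=-\Sigma\tilde Rw$ and $v=m\tilde Rw$. Both $[u]/t$ and $[v]$ are at most $[w]/b$.

For (9), return to the first choice of $u,v$. Then $x^TLy=u^T(mL+\Sigma K)y+v^T(\Sigma^TL-bK)y$. By (I3) and (I6),
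$$\begin{aligned}\mathbb E[\phi\,x^TLy]={}&\mathbb E[\phi(b\,u^TFy-T\,v^TQy)]-\mathbb E[u^T\nabla\phi\,Ky+v^T\nabla\phi^TLy]\\&+\mathbb E\big[\phi\,u^T((B-b)F+L)y+\phi\,v^T((B-b)K+2K^2)y\big].\end{aligned}$$
By Lemma 5, the last two expectations are $O(\lambda mt^4\alpha[y])$, and $mt^4=b^2/m$. Apply (7) and (8) to the first, using $|Ru|\le\alpha/m$, $u^TR\Sigma y=b\omega$ and $v^T\tilde Ry=\omega$. ∎

#### A.1.4 Proof of Proposition 1

**The means of $F$ and $G$.** In (10), take $\phi=1$, $u=br_ie_i$, $v=\sigma_ir_ie_i$ and $y=e_i$. The right side is $O(b[v][y])=O(b\sigma_ir_i^2)$, which is (i). By (I1), $(m-1)\mathbb EG_{ii}=1-\sigma_i\mathbb EF_{ii}$. This gives the first half of (ii).

**Identifying $\rho$.** Put $\rho_*=1-m\,\mathbb ET/b^2=O(1)$ and $k_j=\mathbb EK_{jj}$. By (9),
$$\mathbb EL_{jj}=\rho_*b^2\sigma_jr_j^2+O(b^2r_j^{3/2}/m)\qquad(j\le p).\tag{11}$$
Identity (I6) with $\phi=1$, together with (8), gives
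$$bk_j=\sigma_j\mathbb EL_{jj}+mr_j\mathbb ET+O(b^2r_j/m),$$
where the first term on the right is absent for $j>p$. Thus
$$k_j=br_j(1-\rho_*\kappa r_j+O(1/m))\qquad(j\le n).\tag{12}$$
We claim that
$$\mathbb EG_{jj}-k_j=b\kappa r_j^2(\rho_*+O(1/m))\qquad(j\le p).$$
For $s_j<\kappa$ this follows from (12), since $\kappa r_j\ge1/2$. For $s_j\ge\kappa$, subtract (I3) from (I4) with $\phi=1$. This gives $\sigma_j(\mathbb EG_{jj}-k_j)=m\,\mathbb EL_{jj}$, and (11) applies.

Now sum over $j\le p$. Since $\operatorname{Tr}G=\operatorname{Tr}K$ and the last $m$ columns are exchangeable,
$$mk_n=\frac qm\big(\rho_*+O(1/m)\big).\tag{13}$$
By (12), we also have $mk_n=1-\rho_*+O(1/m)$. Equating the two and dividing by $1+q/m$ gives $\rho_*=\rho+O(1/m)$.

**The mean of $K$.** If $\rho\le1/2$ or $s_j\ge\kappa$, then (12) already gives the relative error claimed in (ii). Suppose $\rho>1/2$. Then (13) gives $mk_n=(1-\rho)(1+O(1/m))$, which settles $j>p$.

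It remains to treat $j\le p$ with $s_j<\kappa$. Put $\mu=n$ and $\nu=n-1$. Two uses of (I7), followed by integration by parts, give
$$k_j-k_n=\sigma_j\mathbb E[M_{j\mu}K_{\mu j}]=s_j\mathbb E[M_{j\mu}M_{j\nu}K_{\mu\nu}]=s_j\,\mathbb E\,\partial_{j\nu}\partial_{j\mu}K_{\mu\nu}.$$
By (3),
$$\partial_{j\mu}K_{\mu\nu}=Q_{\mu\mu}L_{j\nu}+Q_{\mu\nu}L_{j\mu}-F_{j\mu}K_{\mu\nu}-F_{j\nu}K_{\mu\mu}.$$
Applying $\partial_{j\nu}$ produces boundedly many monomials of size $t^4/b^3=1/(m\kappa)$. Those containing a factor $F_{j\mu}$, $F_{j\nu}$ or $Q_{\mu\nu}$ have mean $O(1/(m^2\kappa))$, by (7) and (8). The others are
$$Q_{\mu\mu}Q_{\nu\nu}(G^2)_{jj}-G_{jj}(Q_{\mu\mu}K_{\nu\nu}+Q_{\nu\nu}K_{\mu\mu}).$$
By (8), each factor of $Q$ here may be replaced by $1/b$ at the same cost.

Use (I1) with $(k,\phi)=(1,1)$ and with $(k,\phi)=(0,K_{nn})$. By (7), (11) and Lemma 5,
$$(m-2)\mathbb E(G^2)_{jj}=b^2r_j(1-\rho s_jr_j+O(1/m)),\qquad(m-1)\mathbb E[G_{jj}K_{nn}]=\kappa r_jk_n+O(m^{-2}).$$
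Therefore
$$k_j=\frac{1-\rho+s_jr_j(2\rho-1-\rho s_jr_j)}m+O\Big(\frac{1-\rho+s_j/\kappa}{m^2}\Big).$$
The main term equals $br_j(1-\rho\kappa r_j)$, and it is at least $(1-\rho+s_j/\kappa)/(8m)$. This completes (ii).

**The variance.** Let $u=bRx$ and $v=\Sigma^TRx$, and keep $\alpha,\omega$ from Lemma 6. Put $\mathcal E=b^2\alpha^2[y]^2$, and note that $|\omega|\le[v][y]\le\alpha[y]$.

By (7), both $(\mathbb Ef)^2$ and $\mathbb E[f\,v^THy]$ are $O(\mathcal E)$. So (10) with $\phi=f$ gives
$$\operatorname{Var}f=\mathbb E[(x^TGu)(y^TQy)]+\mathbb E[(x^TFv)(y^TKy)]-\mathbb E[(x^TLy)(v^TQy)]+O(\mathcal E).$$
Define
$$V_1=b\kappa\alpha^2[y]^2=m\mathcal E,\qquad V_2=b|v|^2([y]^2-\rho\kappa|\tilde Ry|^2),\qquad V_3=\rho b\kappa\omega^2.$$
We evaluate the three expectations in turn.

1. For $\phi=y^TQy$ we have $F\nabla\phi^T=0$. So (I1) gives $(m-1)\mathbb E[\phi\,x^TGu]=b\,\mathbb E[\phi(x^TRx-x^TFv)]$. Since $x^TRx-|v|^2=\kappa\alpha^2$, (7) and (8) show that the first expectation is $V_1+O(\mathcal E)$.
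2. By (7) and (ii), the second is $V_2(1+O(1/m))+O(\mathcal E)$.
3. By (9) and then (8), the third is $\rho_*b\kappa\omega^2+O(\mathcal E)=V_3+O(\mathcal E)$.

We have $V=V_1+V_2-V_3$, and it remains to rule out cancellation. Observe that
$$V_2\ge b|v|^2|\Sigma\tilde Ry|^2,\qquad|\omega|\le\alpha|\Sigma\tilde Ry|,\qquad\sqrt\kappa\,|\omega|\le|v|[y].$$
Hence $V_3\le\sqrt{V_1V_2}$, and so $V\ge(V_1+V_2)/2$. All the errors above are therefore $O(V/m)$. This proves (iii). ∎

### A.2 Proof of Theorem 2, Bi-Invariant Noise

The last argument shows that $V\ge0$ also when $\rho$ is replaced by $1$. Since $V$ is affine in $\rho$,
$$\mathcal V^+:=\frac\kappa m\operatorname{Tr}(SR_d)\operatorname{Tr}(YR_NY^T)\le\frac{\mathcal V}{1-\rho}=O(\mathcal V).$$
Let primes now refer to Gaussian noise $A'$. By (2) and Theorem 1(b), it suffices to couple $A$ and $A'$ so that
$$\mathbb E\|(W-W')S^{1/2}\|_F^2=o(1)(\mathcal V^++\mathcal B).\tag{14}$$

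Orient the matrices as in A.1, but rescale so that $\tau=1/n$. Then $\kappa=\Theta(1)$ and $m,p=\Theta(n)$.

Write $A=O_1DO_2^T$ and $A'=O_1D'O_2^T$. Here $D,D'$ hold the ordered singular values, and $(O_1,O_2)$ is independent of them and Haar on $SO(p)\times SO(n)$. The special orthogonal groups suffice: flipping the first pair of singular vectors, and then the unused last column of $O_2$, corrects both determinants.

Let $\mathbb E_0$ denote expectation given $D,D'$, and put
$$\ell=2+a_1+a_1'+1/a_p+1/a_p',\qquad\delta^2=\frac1p\sum_i(a_i-a_i')^2.$$
Below, $\lesssim$ hides a constant times a fixed power of $\ell$, and $L^k$ norms are conditional.

All moments of $\ell$ are asymptotically bounded, by Assumption B, Lemma 2 with $\Sigma=0$, and the usual Gaussian norm bound. The two spectra have the same weak limit and lie in $[0,\ell]$, so $\delta\to0$ in probability. By uniform integrability, $\mathbb E[\ell^k\delta^2]\to0$ for every $k$.

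**Step 1: invertibility.** Let $\varepsilon\le1$. A unit vector $x$ with $|M^Tx|\le\varepsilon$ satisfies $|\Sigma^Tx|\le2\ell$. The unit vectors with the latter property have an $\varepsilon$-net of size at most $(7\ell/\varepsilon)^p$ in the norm $\ell|x|+|\Sigma^Tx|$.

For a net point $x_0$, the vector $A^Tx_0$ is rotation invariant and has length at least $1/\ell$. So $\mathbb P_0(|M^Tx_0|\le2\varepsilon)\le(C\ell\varepsilon)^{n-1}$. A union bound gives
$$\mathbb P_0(\sigma_{\min}(M)\le\varepsilon)\le(\ell^{C}\varepsilon)^{m-1}.$$

Define
$$\mathcal G=\begin{pmatrix}0&M\\M^T&-I\end{pmatrix}^{-1}=\begin{pmatrix}G&F\\F^T&-Q\end{pmatrix},\quad\mathcal H=\begin{pmatrix}\sqrt\kappa I&\Sigma\\\Sigma^T&-\sqrt\kappa I\end{pmatrix},\quad\mathcal A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$
Put $|w|_*=|\mathcal H^{-1}w|$, and note that $\mathcal H^{-2}=\operatorname{diag}(R,\tilde R)$. We have $\|\mathcal H-\mathcal G^{-1}\|\lesssim1$. Hence $|\mathcal Gw|\le J|w|_*$ for all $w$, where $J=\|\mathcal G\mathcal H\|$ has every fixed $L^k$ norm $\lesssim1$. The same holds for $\mathcal G'$.

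**Step 2: comparison of forms.** We use the Poincaré inequality on $SO(p)\times SO(n)$ with the Hilbert–Schmidt metric [12, Chapter 5]:
$$\|h-\mathbb E_0h\|_{L^k}\le Cn^{-1/2}\|\nabla h\|_{L^k},\qquad k=2,4.$$
The case $k=4$ follows by applying the case $k=2$ to $(h-\mathbb E_0h)^2$. The singularities of our functions are handled by a cutoff in $\sigma_{\min}$, which Step 1 allows us to remove.

Let $o$ be one of the first $p$ columns of $O_1$ or $O_2$, embedded in $\mathbb R^{p+n}$. Flipping two pairs of singular vectors preserves $A$ and the Haar measure, so $\mathbb E_0[o^T\mathcal Gw]=0$. Poincaré then gives $\|o^T\mathcal Gw\|_{L^4}\lesssim n^{-1/2}|w|_*$. Expanding in these columns,
$$\big\||(\mathcal A-\mathcal A')\mathcal Gw|\big\|_{L^4}\lesssim\delta|w|_*.$$
Since $\mathcal G'-\mathcal G=\mathcal G'(\mathcal A-\mathcal A')\mathcal G$, both $(\mathcal G-\mathcal G')w$ and $(\mathcal A\mathcal G-\mathcal A'\mathcal G')w$ have $L^3$ norm $\lesssim\delta|w|_*$.

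The derivative of $w^T\mathcal Gw'$ along a rotation generator $\Omega$ is $-(\mathcal Gw)^T(\Omega\mathcal A-\mathcal A\Omega)\mathcal Gw'$. Subtract its primed version and apply Poincaré again. For $h=w^T(\mathcal G-\mathcal G')w'$ we obtain
$$|\mathbb E_0h|\lesssim\delta|w|_*|w'|_*,\qquad\operatorname{Var}_0h\lesssim\delta^2|w|_*^2|w'|_*^2/n.\tag{15}$$
In particular, the conditional variance contributes $\lesssim\delta^2\mathcal V^+$ to (14).

**Step 3: the conditional mean.** By sign symmetry, $\mathbb E_0(W-W')=\beta^T\Delta$, with $\Delta$ diagonal and $\Delta_{ii}=\sigma_i\mathbb E_0(F-F')_{ii}$. By (15),
$$|\Delta_{ii}|\lesssim\delta\sigma_ir_i.\tag{16}$$
We need a better bound for large $\sigma_i$. Put $\Pi=FA^T=I-F\Sigma^T$. Left invariance and (3) give $\mathbb E_0[G\Omega\Pi^T-\Pi\Omega G]=0$ for antisymmetric $\Omega$. Take $\Omega=e_ie_l^T-e_le_i^T$, read entry $(i,l)$, and sum over $l$:
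$$\mathbb E_0[\Pi_{ii}\operatorname{Tr}G-G_{ii}\operatorname{Tr}\Pi]=\mathbb E_0(\Pi G-G\Pi)_{ii}.$$
By Step 1, the right side and the $L^2$ norms of $\Pi_{ii}$ and $G_{ii}$ are $\lesssim\sqrt{r_i}$. By Poincaré, both traces have variance $\lesssim1$. Also $MM^T\preceq2\Sigma\Sigma^T+2\ell^2I$ gives $\operatorname{Tr}G\gtrsim q\gtrsim n$. Hence, with $\theta=\mathbb E_0\operatorname{Tr}\Pi/\mathbb E_0\operatorname{Tr}G$,
$$|\mathbb E_0\Pi_{ii}-\theta\,\mathbb E_0G_{ii}|\lesssim\sqrt{r_i}/n.$$
The same holds with primes.

Here $|\theta|,|\theta'|\lesssim1$ and $\mathbb E_0G_{ii}=\mathbb E_0|F^Te_i|^2\lesssim r_i$. By (15) and (16), $|\mathbb E_0(G-G')_{ii}|\lesssim\delta r_i$ and $|\theta-\theta'|\lesssim\delta$. Subtracting the two versions gives $|\Delta_{ii}|\lesssim\delta r_i+\sqrt{r_i}/n$. Using (16) when $\sigma_i\le1$, we conclude that
$$|\Delta_{ii}|\lesssim\delta r_i+\sigma_ir_i/n.$$

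Split $\Delta$ into two diagonal matrices according to this bound. Then
$$\|\beta^T\Delta X_{tst}\|_F^2/N_{tst}\lesssim\delta^2\mathcal B+\mathcal V^+/n.$$
Finally, (16) and $\operatorname{Tr}R_d\ge q/\kappa\gtrsim n$ give
$$\tau_{tst}\|\beta^T\Delta\|_F^2\lesssim\delta^2\tau_{tst}\operatorname{Tr}(YR_NY^T)\lesssim\delta^2\mathcal V^+.$$
Averaging over $D,D'$ proves (14). ∎
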